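\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\begin{frontmatter}

\title{How Many Bins Match an Arbitrary Grouping? Tight Bounds for the nUV
Dissimilarity Measure under Piecewise Monotone Tone Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized unexplained variance (nUV) compares a template with a window
after dividing the intensities of the template into intervals. Fazekas and
Kov\'acs characterized the best intervals for a random tone mapping. We
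determine, up to absolute constants, how far their ideal binning can be improved
by allowing arbitrary groups of intensities. Let the template have $d$ elements,
and let the tone mapping have at most $r$ monotone pieces, at random positions.
For $r\ge3$ and $d\ge rb$, the worst-case number of intervals needed to come
within a factor $1+\varepsilon$ of the unexplained variance of $b$ groups is of
order $rb\,(1+\log\min\{1/\varepsilon,d/(rb)\})$. This holds for all
$0\le\varepsilon\le1$, so it includes matching with no loss. For $r\le2$ the
order is $b$. The logarithm comes from an explicit distortion with two turning
points: two groups, defined by the majority of the binary digits of the
intensity, explain more variance than any $c\log d$ intervals. The results can
also be read as a tight comparison of sequence segmentation with k-means
clustering, in any dimension.
\end{abstract}

\begin{keyword}
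template matching\sep normalized unexplained variance\sep optimal binning\sep
segmentation\sep k-means clustering\sep lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

A pattern rarely reappears in a signal with its original intensities. A
dissimilarity measure must therefore tolerate some changes of intensity while
still rejecting noise. Matching by Tone Mapping \cite{mtm}, also called the
normalized unexplained variance (nUV), does this by dividing the elements of the
template into slices and measuring how far the window is from being constant on
each slice. The slices can be formed in two ways.

\emph{Binning.} Each slice is an interval of intensities. Fazekas and Kov\'acs
\cite{fk} model the tone mapping as a random function, derive a criterion for the
ideal bins, and optimize it greedily. The criterion is additive over the bins, so
classical dynamic programming \cite{bellman} finds its exact optimum.

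\emph{Grouping.} Each slice is an arbitrary set. The criterion of \cite{fk}
remains meaningful and becomes a k-means problem in a Hilbert space. Groups are
natural when the tone mapping is not monotone, since distant intensities can then
be mapped to similar values.

This paper asks how many bins are needed to do as well as the best $b$ groups,
when every realization of the tone mapping has at most $r$ monotone pieces.

For a \emph{deterministic} tone mapping the answer is classical. Optimal clusters
of real numbers are intervals \cite{fisher,gronlund}, and each of the $b-1$
thresholds is crossed at most $r$ times, so $r(b-1)+1$ bins suffice. The
approximation of one piecewise monotone function by a histogram is also well
understood \cite{birge,kmodal}. In these results the bins depend on the function,
at least through its turning points. In template matching, one binning must serve
all realizations.

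For \emph{vector-valued sequences}, the closest work known to us is that of
Dupin, Nielsen and Talbi \cite{dupin}. They study the optimality of intervals for
k-medoids on monotone sequences in the plane, and record a conjecture for
k-means. That setting has no turning points. Gionis and Mannila \cite{gionis}
approximate segmentations whose segments share a few centers, with the number of
segments given in advance. We know of no earlier nontrivial upper bound on the
number of bins needed when the turning points are random.

Our contributions are the following.
\begin{enumerate}
\item We limit the possible improvement. With
$O(rb\,(1+\log(d/rb)))$ bins, the ideal binning of a template with $d$ elements
leaves no more variance unexplained than any $b$ groups. With
$O(rb\,(1+\log(1/\varepsilon)))$ bins it is within a factor $1+\varepsilon$,
whatever the size of the template.
\item We construct examples showing that the smaller of these bounds is optimal
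in all four parameters for $r\ge3$. In one of them, two groups have
$\Omega(\log d)$ times the discrimination power of the two ideal bins.
\item We show that the logarithm needs two turning points. With one turning
point, $O(b)$ bins match any $b$ groups with no loss.
\end{enumerate}

Section \ref{sec:problem} formulates the problem. Section \ref{sec:upper} bounds
the advantage of grouping, Section \ref{sec:lower} gives the examples, and
Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Brief Introduction to nUV and Problem Formulation}
\label{sec:problem}

Vectors are set in boldface, $[d]=\{1,\dots,d\}$, and logarithms have base 2. For
an index set $W$, we write $\one_W$ for its indicator, $\bar f_W$ for the mean of
$\f$ on $W$, and $\|\cdot\|_W$ for the Euclidean norm restricted to $W$. The
orthogonal projection $Z_W$ centers a vector on $W$: the entry $(Z_W\f)_i$ is
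$f_i-\bar f_W$ for $i\in W$ and zero otherwise. Thus
\begin{equation}
\label{eq:pairs}
\|Z_W\f\|^2=\frac1{|W|}\sum_{i<k,\ i,k\in W}(f_i-f_k)^2 .
\end{equation}
The letters $c,C$ denote positive absolute constants, which may change from line
to line.

\subsection{The criterion of ideal binning}

Let the elements of the template $\mathbf t\in\mathbb R^d$ be sorted in
increasing order. A \emph{grouping} is any partition $\cP$ of $[d]$. A
\emph{binning} is a partition into intervals that keeps equal elements of
$\mathbf t$ together. Let $A_\cP$ replace each entry of a vector by the mean of
its group. The nUV of a window $\mathbf w$ is
\[
D(\mathbf t,\mathbf w)=
\frac{\|\mathbf w-A_\cP\mathbf w\|^2}{\|Z_{[d]}\mathbf w\|^2}.
\]
Let $\mathcal M$ be a random tone mapping with finite second moments, and let
$x_i=\mathcal M(t_i)$. Define the unexplained and the total variance by
\[
U(\cP)=\E\|\x-A_\cP\x\|^2,\qquad T=\E\|Z_{[d]}\x\|^2 .
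\]

The discrimination power of \cite{fk} is the expected nUV of white noise of
variance $\sigma^2>0$, minus the expected nUV of $\x$ with such noise added. It
is evaluated there to first order, by taking the expectations of the numerator
and the denominator separately. Since $A_\cP$ is an orthogonal projection of rank
$|\cP|$, this gives
\begin{equation}
\label{eq:power}
\Delta(\cP)=\frac{d-|\cP|}{d-1}-
\frac{U(\cP)+\sigma^2(d-|\cP|)}{T+\sigma^2(d-1)}
=\frac{T-U(\cP)-\frac{|\cP|-1}{d-1}\,T}{T+\sigma^2(d-1)} .
\end{equation}
For a given number of bins, the ideal binning is therefore the minimizer of $U$.
If the random variables $x_1,\dots,x_d$ are viewed as points of $L^2$, then $U$
is their k-means cost.

\begin{lemma}[On ties in the template]
\label{lem:ties}
For every partition $\Pi$ of $[d]$ into intervals, there is a binning with at
most $|\Pi|$ bins and unexplained variance at most $U(\Pi)$.
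\end{lemma}
\begin{proof}
All indices $i$ in a class of ties carry the same random variable $x_i$. Assign
the whole class to the interval $I\in\Pi$ that minimizes $\E(x_i-\bar x_I)^2$
among the intervals meeting it. This assignment preserves the order and does not
increase the error relative to the old means. Recomputing the means can only
decrease the error.
\end{proof}

\subsection{Problem formulation}

A vector $\x$ has \emph{at most $r$ monotone pieces} if there are indices
$1=i_0\le i_1\le\dots\le i_r=d$ such that $\x$ is monotone on each
$\{i_{k-1},\dots,i_k\}$. We call $i_1,\dots,i_{r-1}$ its \emph{turning points},
taking the lexicographically first choice. A tone mapping with $r$ monotone
pieces produces such a vector. If the elements of $\mathbf t$ are distinct, every
such vector arises in this way, by linear interpolation.

\begin{definition}[The number of bins matching a grouping]
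$B^*(r,b,d,\varepsilon)$ is the least $B$ with the following property. For every
template in $\mathbb R^d$, every random tone mapping with at most $r$ monotone
pieces, and every grouping $\cP$ with at most $b$ groups, some binning $\Pi$ with
at most $B$ bins satisfies $U(\Pi)\le(1+\varepsilon)U(\cP)$.
\end{definition}

Throughout, $r\ge1$, $b\ge2$, $d\ge rb$ and $0\le\varepsilon\le1$. With the
convention $1/0=\infty$, put
\[
\Lambda=\begin{cases}
1, & r\le2,\\
1+\log\min\{1/\varepsilon,\ d/(rb)\}, & r\ge3.
\end{cases}
\]
Theorems \ref{th:upper} and \ref{th:lower} together state that
\begin{equation}
\label{eq:main}
c\,rb\,\Lambda\ \le\ B^*(r,b,d,\varepsilon)\ \le\ C\,rb\,\Lambda .
\end{equation}

\section{The limits of improvement by grouping}
\label{sec:upper}

An ideal binning with $B$ bins has a marginal value $\lambda$ per bin. We show
that a grouping loses an amount of order $B\lambda$, because it cannot follow all
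the means of the bins. It gains at most an amount of order $rb\Lambda\lambda$
inside the bins, apart from the permitted relative error. For large $B$ the loss
exceeds the gain.

\subsection{Three auxiliary results}

The first tool is the truncation method familiar from Sobolev inequalities
\cite{mazya}. Fix a realization $\x$. For an interval $W$ and
$\g\in\mathbb R^d$, let $\g^W$ be obtained by clipping \emph{all} $d$ entries of
$\g$ to the range $[\min_W\x,\max_W\x]$. If $\g$ is constant on each group, then
so is $\g^W$. Let $p_W$ be one plus the number of turning points in $W$.

\begin{lemma}[On clipping]
\label{lem:clip}
Let $\x$ have at most $r$ monotone pieces, and let $W$ run over a family of
disjoint intervals.
\begin{enumerate}
\item[(a)] If $\mathcal E(\g)=\sum_{i,k}a_{ik}(g_i-g_k)^2$ with $a_{ik}\ge0$,
then $\sum_Wp_W\,\mathcal E(\g^W)\le2r\,\mathcal E(\g)$.
\item[(b)] If the entries of $\f$ on $W$ lie in $[\min_W\x,\max_W\x]$, then
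\[
\|\f-\g\|_W^2\ge\|Z_W\f\|^2-2\langle Z_W\f,\g^W\rangle
+\tfrac12\|\g-\bar f_W\one\|_W^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\min_W\x\le s<\max_W\x$, then the indicator of $x_i>s$ changes between
two adjacent indices of $W$. It changes at most once on each monotone piece, so
$s$ lies in at most $r$ of these ranges. Now $|g_i^W-g_k^W|$ is the length of the
part of the range lying between $g_i$ and $g_k$. These lengths are at most
$|g_i-g_k|$ and sum to at most $r|g_i-g_k|$. Hence
$\mathcal E(\g^W)\le\mathcal E(\g)$ and
$\sum_W\mathcal E(\g^W)\le r\mathcal E(\g)$. Finally, $\sum_W(p_W-1)\le r-1$.

(b) The left side equals
$\|Z_W\f\|^2-2\langle Z_W\f,\g\rangle+\|\g-\bar f_W\one\|_W^2$. For $i\in W$ we
have $(f_i-g_i^W)(g_i-g_i^W)\le0$, and therefore
\[
(f_i-\bar f_W)(g_i-g_i^W)\le(g_i^W-\bar f_W)(g_i-g_i^W)
\le\tfrac14(g_i-\bar f_W)^2 .
\]
Summing over $i\in W$ gives the claim.
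\end{proof}

The second tool reduces a projection to sums over single sets. It is a form of
the identity expressing graph smoothing as an average over random spanning
forests \cite{forest}.

\begin{lemma}[On the projection determined by two partitions]
\label{lem:tree}
Let $\cP$ and $\Pi$ be partitions of $[d]$, let $V$ be the range of $A_\cP$, and
let $G$ be the orthogonal projection onto $(\mathbb I-A_\Pi)V$. Let $W$ lie in
one part of $\Pi$, and let $\y$ be a random vector supported on $W$ with zero
sum. If $\E\langle\y,\one_X\rangle^2\le\kappa|X|$ for all $X\subseteq W$, then
\[
\E\|G\y\|^2\le2\kappa\sum_{i\in W}G_{ii}.
\]
\end{lemma}
\begin{proof}
See \ref{app:tree}.
\end{proof}

The third tool passes from intervals to arbitrary sets. It is the source of the
logarithm.

\begin{lemma}[On sums over arbitrary sets]
\label{lem:set}
Let $\y\in\mathbb R^n$ be a random vector with zero sum and at most $p$ monotone
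pieces, where $p$ may be random. Suppose that
$\E\langle\y,\one_J\rangle^2\le\theta|J|$ for every interval $J$. Fix
$X\subseteq[n]$.
\begin{enumerate}
\item[(a)] For every integer $L\ge1$,
\[
\E\frac{\langle\y,\one_X\rangle^2}{p}\le
C|X|\left(L\theta+2^{-L}\,\E\|\y\|^2\right).
\]
The second term can be omitted if $n\le2^L$.
\item[(b)] If $p\le2$ almost surely, then
$\E\langle\y,\one_X\rangle^2\le C\theta|X|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:set}.
\end{proof}

\subsection{Analysis of the ideal binning}

Fix a grouping $\cP$ with at most $b$ groups, and let $V$ be the range of
$A_\cP$. Let $6\le B<d$, and let $\Pi$ minimize $U$ among partitions into at most
$B$ intervals. Refinement does not increase $U$, so we may take $|\Pi|=B$. Write
\[
\g=A_\cP\x,\qquad \z=A_\Pi\x .
\]
As in merging algorithms for histograms \cite{merging}, join consecutive
intervals of $\Pi$ into $\lfloor B/2\rfloor$ disjoint \emph{pairs}. Merging the
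pair with union $W$ increases $U$ by $c_W=\E\|Z_W\z\|^2$. Let $\lambda$ be the
third smallest of the numbers $c_W$.

\begin{proposition}[On the value of a further interval]
\label{prop:exchange}
For every $I\in\Pi$ and every nonempty interval $J\subseteq I$,
\[
|J|\,\E(\bar x_J-\bar x_I)^2\le2\lambda .
\]
\end{proposition}
\begin{proof}
Two of the three cheapest pairs avoid $I$. Merging both increases $U$ by at most
$2\lambda$. Cutting $I$ at the ends of $J$ decreases $U$ by at least the left
side. The result has at most $B$ intervals, so it cannot be better than $\Pi$.
\end{proof}

\begin{proposition}[On the loss of a grouping between the bins]
\label{prop:loss}
\[
\E\|\g-\z\|^2\ge\lambda\left(\lfloor B/2\rfloor-2-4rb\right).
\]
\end{proposition}
\begin{proof}
Assume $\lambda>0$. Let $W$ run over the pairs with $c_W\ge\lambda$, of which
there are at least $\lfloor B/2\rfloor-2$, and put $\omega_W=\lambda/c_W\le1$.
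Since $\z$ is constant on both intervals of a pair, $Z_W\z=\alpha_W\e_W$ with
deterministic orthonormal vectors $\e_W$, and $\omega_W\E\alpha_W^2=\lambda$.

Let $\Omega=\sum_W\sqrt{\omega_W}Z_W$, and let $H$ be the orthogonal projection
onto $\Omega V$. Lemma \ref{lem:clip}(b) with $\f=\z$ gives
\[
\|\g-\z\|^2\ge\sum_W\omega_W\alpha_W^2
-2\sum_W\sqrt{\omega_W}\,\alpha_W\langle\e_W,\Omega\g^W\rangle
+\tfrac12\|\Omega\g\|^2 .
\]
As $\g^W\in V$, we have
$|\langle\e_W,\Omega\g^W\rangle|\le\|H\e_W\|\,\|\Omega\g^W\|$. By
\eqref{eq:pairs} and Lemma \ref{lem:clip}(a),
$\sum_W\|\Omega\g^W\|^2\le2r\|\Omega\g\|^2$. Put
$R=\sum_W\omega_W\alpha_W^2\|H\e_W\|^2$. By the Cauchy--Schwarz inequality, the
last two terms of the display together are at least
\[
-2\sqrt{2rR}\,\|\Omega\g\|+\tfrac12\|\Omega\g\|^2\ge-4rR .
\]
Take expectations and use
$\E R=\lambda\sum_W\|H\e_W\|^2\le\lambda\operatorname{tr}H\le\lambda b$.
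\end{proof}

\begin{proposition}[On the gain of a grouping inside the bins]
\label{prop:gain}
There is an absolute constant $C_0\ge1$ such that
\[
U(\cP)\ge(1-C_0\eta)\,U(\Pi)+\tfrac18\E\|\g-\z\|^2-C_0\,rbL\lambda
\]
for an integer $L\ge1$ and a number $\eta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\eta=2^{-L}$;
\item[(ii)] $\eta=0$ and $2^L\ge d/(rb)$;
\item[(iii)] $\eta=0$, $L=1$ and $r\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Refining the partition.} Let $G$ be as in Lemma \ref{lem:tree}, and put
$\ell(W)=\sum_{i\in W}G_{ii}$, so that $\ell([d])\le b$. The numbers
$rG_{ii}+rb/d$ sum to at most $2rb$. Isolate every index at which the integer
part of their running sum increases. This refines $\Pi$, with at most $4rb$ new
cuts, into a deterministic partition $\Pi'$. Every $W\in\Pi'$ is a singleton or
satisfies
\begin{equation}
\label{eq:small}
\ell(W)\le1/r,\qquad |W|\le d/(rb).
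\end{equation}
At most $8rb$ intervals of $\Pi'$ are not intervals of $\Pi$. For
$\z'=A_{\Pi'}\x$, Proposition \ref{prop:exchange} therefore gives
\begin{equation}
\label{eq:refine}
\E\|\z'-\z\|^2\le16rb\lambda .
\end{equation}

\emph{An inequality for each realization.} For $W\in\Pi'$ let $\y_W=Z_W\x$.
Summing Lemma \ref{lem:clip}(b) with $\f=\x$ gives
\[
\|\x-\g\|^2\ge\|\x-\z'\|^2-2\sum_W\langle\y_W,\g^W\rangle
+\tfrac12\|\g-\z'\|^2 .
\]
Since $A_\Pi\y_W=0$ and $\g^W\in V$,
\[
\langle\y_W,\g^W\rangle\le\|G\y_W\|\,\|(\mathbb I-A_\Pi)\g^W\| .
\]
By \eqref{eq:pairs} and Lemma \ref{lem:clip}(a),
\[
\sum_Wp_W\|(\mathbb I-A_\Pi)\g^W\|^2\le2r\|(\mathbb I-A_\Pi)\g\|^2
\le2r\|\g-\z\|^2 .
\]
With $R'=\sum_W\|G\y_W\|^2/p_W$, it follows that
\[
2\sum_W\langle\y_W,\g^W\rangle\le2\sqrt{2rR'}\,\|\g-\z\|
\le16rR'+\tfrac18\|\g-\z\|^2 .
\]
Also $\|\x-\z'\|^2=\|\x-\z\|^2-\|\z'-\z\|^2$ and
$\|\g-\z'\|^2\ge\frac12\|\g-\z\|^2-\|\z'-\z\|^2$. Altogether,
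\begin{equation}
\label{eq:pointwise}
\|\x-\g\|^2\ge\|\x-\z\|^2+\tfrac18\|\g-\z\|^2
-\tfrac32\|\z'-\z\|^2-16rR' .
\end{equation}

\emph{The expectation of $R'$.} For intervals $J\subseteq W\subseteq I\in\Pi$,
two applications of Proposition \ref{prop:exchange} give
\[
\E\langle\y_W,\one_J\rangle^2=|J|^2\,\E(\bar x_J-\bar x_W)^2\le8\lambda|J| .
\]
Singletons have $\y_W=0$. On every other $W$, apply Lemma \ref{lem:set} with
$p=p_W$ and $\theta=8\lambda$. Use part (a) in case (i), part (a) with
\eqref{eq:small} in case (ii), and part (b) in case (iii). Lemma \ref{lem:tree},
applied to $\y_W/\sqrt{p_W}$, then yields
\[
\E R'\le C\sum_W\ell(W)\left(L\lambda+\eta\,\E\|\y_W\|^2\right)
\le C\left(bL\lambda+\eta\,U(\Pi)/r\right).
\]
The last step uses \eqref{eq:small} and
$\sum_W\E\|\y_W\|^2=U(\Pi')\le U(\Pi)$. Insert this bound and \eqref{eq:refine}
into the expectation of \eqref{eq:pointwise}.
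\end{proof}

\begin{theorem}[On the number of bins that suffices]
\label{th:upper}
$B^*(r,b,d,\varepsilon)\le C\,rb\,\Lambda$.
\end{theorem}
\begin{proof}
Take $(L,\eta)$ as in Proposition \ref{prop:gain}, and let
$B=\lceil(16C_0+14)rbL\rceil$. If $B\ge d$, one bin per intensity gives $U=0$.
Otherwise $\lfloor B/2\rfloor-2-4rb\ge8C_0rbL$, so Propositions \ref{prop:loss}
and \ref{prop:gain} give
\[
U(\cP)\ge(1-C_0\eta)\,U(\Pi).
\]
By Lemma \ref{lem:ties}, $\Pi$ may be replaced by a binning.

For $r\le2$ use case (iii). For $r\ge3$, case (ii) with
$L=1+\lceil\log(d/rb)\rceil$ gives $U(\Pi)\le U(\cP)$. If $\varepsilon>0$, case
(i) with $L=\lceil\log(2C_0/\varepsilon)\rceil$ gives
$U(\Pi)\le U(\cP)/(1-\varepsilon/2)\le(1+\varepsilon)U(\cP)$. The smaller of the
two values of $L$ is at most $C\Lambda$.
\end{proof}

Additional bins also fit more noise. The next statement accounts for this.

\begin{corollary}[On the discrimination power]
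Let $B=\lceil C\,rb\,(1+\log(d/rb))\rceil$, and let $\Pi$ minimize $U$ among
binnings with at most $B$ bins. For every grouping $\cP$ with at most $b$ groups
and every noise level,
\[
\Delta(\cP)\le\Delta(\Pi)+B/(d-1).
\]
\end{corollary}
\begin{proof}
Use Theorem \ref{th:upper} with $\varepsilon=0$ in \eqref{eq:power}.
\end{proof}

\section{Examples attaining the bound}
\label{sec:lower}

\subsection{A distortion with two turning points}

Let $L\ge3$ be odd and $n=2^L$. Let $X$ be the set of integers $0\le i<n$ having
more ones than zeros among their $L$ binary digits, so that $|X|=n/2$. For
$2\le j\le L-1$ and $u\in\mathbb Z$, define functions on $\mathbb Z$ by
\[
\boldsymbol\psi_{j,u}=2^{-j}\left(\one_{[u,u+2^j)}-\one_{[u-2^j,u)}\right),
\qquad
\f_u=\sum_{j:\ \langle\boldsymbol\psi_{j,u},\one_X\rangle>0}
\boldsymbol\psi_{j,u}.
\]
The function $\f_u$ has zero sum and is nonincreasing, except for one step from
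$u-1$ to $u$. It thus has at most three monotone pieces.

The construction combines two known phenomena. Each digit has influence of order
$L^{-1/2}$ on the majority \cite{odonnell}, and the selection of scales makes
these influences add up. The sum over all scales resembles the kernel of the
Hilbert transform, so its correlations with intervals remain small. Selections of
scales that depend on the location also underlie the variation operators studied
in \cite{cjrw}.

\begin{lemma}[On the majority grouping]
\label{lem:gadget}
Let $u$ be uniform on the $2n$ integers in $[-n/2,3n/2)$. Then $\f_u$ is
supported in $[-n,2n)$, $\|\f_u\|^2\le6$, and for every interval $J$,
\[
\E\langle\f_u,\one_J\rangle^2\le\frac{100\,|J|}{n},
\qquad\text{while}\qquad
\E\langle\f_u,\one_X\rangle\ge\frac{\sqrt L}{96}.
\]
\end{lemma}
\begin{proof}
See \ref{app:gadget}.
\end{proof}

\subsection{General numbers of pieces and groups}

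\begin{theorem}[On the number of bins that is necessary]
\label{th:lower}
$B^*(r,b,d,\varepsilon)\ge c\,rb\,\Lambda$.
\end{theorem}
\begin{proof}
Take any template with distinct elements.

\emph{The bound $rb/6$.} For $r=1$, a fixed monotone vector with $b$ values needs
$b$ bins to reach $U=0$. For $r\ge2$, divide the first
$\lfloor r/2\rfloor(b-1)$ even indices into $b-1$ classes of equal size, and let
$\x$ be the indicator of a uniformly random class. It has at most $r$ monotone
pieces. The classes and the remaining indices form $b$ groups with $U=0$. A
binning with $U=0$ must cut just before each of these even indices. In both cases
$B^*\ge rb/6$.

It remains to treat $r\ge3$ and $K:=\min\{1/\varepsilon,d/(rb)\}\ge10^6$.

\emph{The construction.} Let $L$ be the largest odd integer with
$n=2^L\le10^{-5}K$. Then $L\ge3$ and $L\ge c\Lambda$. Put
$k=\lfloor(r-1)/2\rfloor\ge r/4$. Since $3nk(b-1)\le d$, we can place $k(b-1)$
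disjoint copies of the integer interval $[-n,2n)$ in $[d]$. Divide them into $b-1$
classes of $k$ copies.

Choose a class uniformly, and independently choose $u$ as in Lemma
\ref{lem:gadget}. Let $\x$ equal $\f_u$ on each copy in that class, and zero
elsewhere. It increases in at most $k$ steps, so it has at most $2k+1\le r$
monotone pieces. Its sum is zero. Hence $T\le6k$, and every partition $\cP$
satisfies
\[
T-U(\cP)=\sum_{Y\in\cP}\frac{\E\langle\x,\one_Y\rangle^2}{|Y|}.
\]

\emph{The grouping.} For each class, form one group from its $k$ copies of $X$.
The remaining indices form the last group. Keep only the term of the chosen
class. Lemma \ref{lem:gadget} and Jensen's inequality give
\begin{equation}
\label{eq:groupgain}
T-U(\cP)\ge\frac{k^2L/96^2}{kn/2}=\frac{kL}{4608\,n}.
\end{equation}

\emph{The binnings.} A copy contained in an interval $J$ contributes zero to
$\langle\x,\one_J\rangle$. At most two other copies meet $J$, and each is chosen
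with probability $1/(b-1)$. By Lemma \ref{lem:gadget},
$\E\langle\x,\one_J\rangle^2\le200|J|/((b-1)n)$. Every binning $\Pi$ with $B$
bins therefore has
\begin{equation}
\label{eq:bingain}
T-U(\Pi)\le\frac{200\,B}{(b-1)\,n}.
\end{equation}
Suppose that $B\le k(b-1)L/(200\cdot9216)$. Since $\varepsilon\le10^{-5}/n$,
\[
U(\Pi)-U(\cP)\ge\frac{kL}{9216\,n}>6k\varepsilon\ge\varepsilon\,U(\cP).
\]
Thus $B^*\ge c\,k(b-1)L\ge c\,rb\,\Lambda$.
\end{proof}

\begin{corollary}[On the advantage of two groups]
\label{cor:two}
For arbitrarily large $d$, there are a template, a random tone mapping with at
most two turning points, and a grouping $\cP$ with two groups such that the
following holds at every noise level. The power $\Delta(\cP)$ is positive, and
every binning $\Pi$ satisfies
\[
\Delta(\Pi)\le\frac{C\,|\Pi|}{\log d}\,\Delta(\cP).
\]
\end{corollary}
\begin{proof}
Use the construction with $k=1$, $b=2$ and $d=3n$. By \eqref{eq:groupgain}, the
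last numerator in \eqref{eq:power} is at least $L/(4608n)-6/(3n-1)$ for $\cP$.
This is at least $cL/n$ for large $L$. By \eqref{eq:bingain}, the numerator is at
most $200|\Pi|/n$ for $\Pi$. The denominators are equal.
\end{proof}

\subsection{A note on the size of the effect}

Corollary \ref{cor:two} compares two small quantities, and Theorem
\ref{th:upper} shows that an effect of this kind is necessarily a fine one. For
any fixed $\varepsilon>0$, $O(rb)$ bins come within a factor $1+\varepsilon$ of
the best grouping. More precisely, the worst-case relative excess of the ideal
binning decays exponentially in $B/(rb)$, and it vanishes once $B/(rb)$ reaches
the order of $1+\log(d/rb)$.

\section{Conclusions}
\label{sec:conc}

Equation \eqref{eq:main} determines, up to absolute constants, how many bins can
be saved by replacing the ideal binning of \cite{fk} with an arbitrary grouping.
With at most one turning point, the saving is a constant factor. With two or
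more, it is at most of order $r\,(1+\log(d/rb))$, and the majority grouping
attains this order. The same statements hold for segmentation and k-means
clustering of any sequence in a Euclidean space whose coordinates have at most
$r$ monotone pieces: take $\x$ to be a uniformly random coordinate.

The results concern the unexplained variance and the first-order criterion of
\cite{fk}. They make no claim about AUC scores. The constants in the proofs are
large and have not been optimized, so the bounds give orders of growth rather
than bin counts for practical use.

\appendix

\section{Proof of Lemma \ref{lem:tree}}
\label{app:tree}

We use Kirchhoff's theorem in the following form
\cite[Sections 2.4 and 4.2]{lp}. Consider a finite connected multigraph with
oriented edges. Let $F$ be the orthogonal projection of the edge space onto the
differences of vertex potentials. Choose a spanning tree uniformly, and follow
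its path from the tail to the head of edge $i$. Then $F_{ik}$ is the probability
that this path uses edge $k$ forwards, minus the probability that it uses $k$
backwards.

\begin{proof}
Form a bipartite multigraph whose vertices are the parts of $\cP$ and the parts
of $\Pi$. Each $i\in[d]$ is an edge, oriented from its part in $\cP$ to its part
in $\Pi$. The potential differences form the space
$V+\operatorname{range}A_\Pi$, so $F=A_\Pi+G$. This matrix is block diagonal over
the connected components. We work in the component of the part $I\in\Pi$
containing $W$.

Remove the vertex $I$ from a uniform spanning tree. The components of the
remaining forest divide the edges at $I$, which are the indices in $I$, into a
random partition $\mathcal Q$. Given the forest, the tree contains exactly one
uniformly chosen edge from each $Q\in\mathcal Q$. For $i\in Q$, the path from the
tail of $i$ to $I$ ends with that edge, traversed forwards, and uses no other
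edge at $I$. Hence the submatrix of $F$ indexed by $I$ is
\[
\E_{\mathcal Q}\sum_{Q\in\mathcal Q}\frac{\one_Q\one_Q^T}{|Q|}.
\]
Here $\mathcal Q$ is independent of $\y$.

Let $m=|Q\cap W|$. Since $\y$ has zero sum, the hypothesis can be applied to
either $Q\cap W$ or $W\setminus Q$. This gives
\[
\E_\y\langle\y,\one_Q\rangle^2\le\kappa\min\{m,|W|-m\}
\le2\kappa\|Z_W\one_Q\|^2 .
\]
As $A_\Pi\y=0$ and $A_\Pi Z_W=0$, we conclude that
\[
\E\|G\y\|^2=\E\,\y^TF\y\le2\kappa\operatorname{tr}(FZ_W)
=2\kappa\operatorname{tr}(GZ_W)\le2\kappa\sum_{i\in W}G_{ii}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:set}}
\label{app:set}

Put $m=|X|$ and assume $m\ge1$. Part (a) uses a Whitney decomposition around the
turning points. Part (b) uses the covering argument of the Hardy--Littlewood
maximal inequality.

\begin{proof}[Proof of (a)]
\emph{The tree.} For $0\le j\le\lfloor\log n\rfloor$, put $h_j=n2^{-j}\ge1$. Let
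$\mathcal D_j$ consist of the \emph{nodes} $\{i:(k-1)h_j<i\le kh_j\}$,
$1\le k\le2^j$. Their sizes lie between $h_j/2$ and $2h_j$. Each node is the
union of two \emph{children} on the next level. The exception is the last level,
where a node has at most two elements and we call its singletons its children.

For $J\in\mathcal D_j$, let $\rho_J=\sum_K|\bar y_K|$, where $K$ runs over the
children of $J$ and its neighbors in $\mathcal D_j$. There are at most four such
intervals, each of size at least $h_j/4$. As $J$ runs over $\mathcal D_j$, they
cover each index at most three times. Hence
\begin{equation}
\label{eq:rho}
\E\rho_J^2\le\frac{64\theta}{h_j},\qquad
\sum_{J\in\mathcal D_j}\rho_J^2\le\frac{48\|\y\|^2}{h_j}.
\end{equation}

\emph{The discrepancies of $X$.} Let $\delta_J$ be the largest absolute value of
a partial sum of $Z_J\one_X$. It is deterministic, and
$\delta_J\le|X\cap J|\le2h_j$. We claim that
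\begin{equation}
\label{eq:disc}
\sum_j\frac1{h_j}\sum_{J\in\mathcal D_j}\delta_J^2\le25\,m .
\end{equation}
Write $Z_J\one_X=\mathbf v_J+\sum_KZ_K\one_X$, where $K$ runs over the children
of $J$. The vectors $\mathbf v_J$ are the orthogonal martingale differences of
$\one_X$, so $\sum_J\|\mathbf v_J\|^2\le m$. Moreover,
$\delta_J\le\sqrt{2h_j}\,\|\mathbf v_J\|+\max_K\delta_K$, and singletons have
$\delta_K=0$.

Let $\beta_j^2$ be the $j$th term of the outer sum in \eqref{eq:disc}, and put
$\gamma_j^2=\sum_{J\in\mathcal D_j}\|\mathbf v_J\|^2$. Then
$\beta_j\le\sqrt2\,\gamma_j+\beta_{j+1}/\sqrt2$, with $\beta_j=0$ beyond the last
level. Taking $\ell^2$ norms gives
$\|\beta\|\le\sqrt{2m}/(1-2^{-1/2})\le5\sqrt m$, as claimed.

\emph{The decomposition of $\y$.} Mark the indices $1$ and $n$ and the turning
points of $\y$. Call a node \emph{rough} if it or a neighbor contains a mark. The
root is rough, and so is the parent of every rough node. Let $\mathcal S$ consist
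of the root and the nodes with a rough parent. It has at most $6(p+1)\le12p$ nodes
on each level. For $J\in\mathcal S$, define
\[
\y^J=\begin{cases}
Z_J\y-\sum_{K\text{ child of }J}Z_K\y, & J\text{ rough},\\
Z_J\y, & \text{otherwise}.
\end{cases}
\]
The sum telescopes, so $\y=\sum_{J\in\mathcal S}\y^J$.

Each $\y^J$ has zero sum and is monotone on $J$, with range of length at most
$\rho_J$. Indeed, if $J$ is rough, then $\y^J$ equals $\bar y_K-\bar y_J$ on each
child $K$. Otherwise $J$ has two neighbors and $\y$ is monotone on the union of
the three nodes. Its values on $J$ then lie between the means of the neighbors.
Summation by parts now gives
$|\langle\y^J,\one_X\rangle|=|\langle\y^J,Z_J\one_X\rangle|\le\rho_J\delta_J$.
Thus
\begin{equation}
\label{eq:sparse}
|\langle\y,\one_X\rangle|\le\sum_{J\in\mathcal S}\rho_J\delta_J .
\end{equation}

\emph{The middle levels.} Let $\Sigma_1$ be the part of this sum with
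$m2^{-L}\le h_j\le m2^L$. It has at most $12p(2L+1)\le36pL$ terms. Apply the
Cauchy--Schwarz inequality and extend the resulting sum to all nodes. By
\eqref{eq:rho} and \eqref{eq:disc},
\[
\E\frac{\Sigma_1^2}{p}\le
36L\sum_j\sum_{J\in\mathcal D_j}\delta_J^2\,\E\rho_J^2\le CL\theta m .
\]
If $n\le2^L$, there are no other levels.

\emph{The other levels.} By \eqref{eq:rho} and the bounds on $\delta_J$, level
$j$ contributes at most
\[
7\|\y\|\,h_j^{-1/2}\min\{m,\ 7h_j\sqrt p\}
\]
to \eqref{eq:sparse}. Use the first bound for $h_j>m2^L$ and the second for
$h_j<m2^{-L}$. Both series are geometric, so their total $\Sigma_2$ is at most
$C\|\y\|\sqrt{pm2^{-L}}$. The claim follows from
$\langle\y,\one_X\rangle^2\le2\Sigma_1^2+2\Sigma_2^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Changing the sign of a realization affects neither the hypothesis nor the claim.
We may therefore assume that $\y$ is first nondecreasing and then nonincreasing.
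Write $\y=\y^+-\y^-$ for its positive and negative parts.

\emph{The negative part.} The negative entries form an initial and a final
segment, either of which may be empty. Let the initial one have length $q\ge1$,
and choose $j$ with $2^j\le\min\{m,q\}<2^{j+1}$. Since $\y^-$ is nonincreasing on
this segment, the segment contributes at most $2|y_1+\dots+y_{2^j}|$ to
$\langle\y^-,\one_X\rangle$. The second moment of this contribution is at most
$4\sum_{2^j\le m}\theta2^j\le8\theta m$. The final segment is symmetric, so
\begin{equation}
\label{eq:neg}
\E\langle\y^-,\one_X\rangle^2\le36\,\theta|X| .
\end{equation}
This holds for every set, including intervals. With the hypothesis, it gives
$\E\langle\y^+,\one_J\rangle^2\le49\,\theta|J|$ for every interval $J$.

\emph{The positive part.} For $k\ge1$, let $O_k$ be the union of all intervals
$J$ with $|X\cap J|>2^{-k}|J|$. A minimal subfamily with the same union covers
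each index at most twice, so $|O_k|\le2^{k+1}m$. Let $\mathcal K_k$ be the family
of maximal intervals of $O_k$. It is deterministic.

The sets $J_s=\{i:y_i>s\}$, $s>0$, are nested intervals, and
$\langle\y^+,\one_X\rangle=\int_0^\infty|X\cap J_s|\,ds$. Those $J_s$ in which
$X$ has density in $(2^{-k},2^{1-k}]$ all lie in a single $K\in\mathcal K_k$.
They contribute at most $2^{1-k}\langle\y^+,\one_K\rangle$ to the integral. Hence
\[
\langle\y^+,\one_X\rangle\le\sum_{k\ge1}2^{1-k}
\Big(\sum_{K\in\mathcal K_k}\langle\y^+,\one_K\rangle^2\Big)^{1/2}.
\]
By Minkowski's inequality, the $L^2$ norm of the right side is at most
$\sum_k2^{1-k}\cdot7\sqrt{\theta2^{k+1}m}\le C\sqrt{\theta m}$. Together with
\eqref{eq:neg}, this proves (b).
\end{proof}

\section{Proof of Lemma \ref{lem:gadget}}
\label{app:gadget}

\begin{proof}
The claim on the support follows from $2^j\le n/2$. Also
$\|\f_u\|\le\sum_{j\ge2}\sqrt{2/2^j}=1+\sqrt2<\sqrt6$.

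\emph{Intervals.} Put $h=2^j$. The product
$\langle\boldsymbol\psi_{j,u},\one_J\rangle$ vanishes unless the support of
$\boldsymbol\psi_{j,u}$ straddles an end of $J$. This happens for at most $4h$
values of $u$. The absolute value of the product is at most $\min\{1,|J|/h\}$. By
Minkowski's inequality,
\[
\Big(\sum_u\langle\f_u,\one_J\rangle^2\Big)^{1/2}\le
\sum_j2\min\{2^{j/2},\,|J|2^{-j/2}\}\le14\sqrt{|J|}.
\]
Squaring and dividing by $2n$ proves the first inequality.

\emph{The majority set.} Fix $j$, and let
$a_j(u)=\langle\boldsymbol\psi_{j,u},\one_X\rangle$. It vanishes for $u$ outside
$[-n/2,3n/2)$. Let $\chi(i)=1$ if $\lfloor i/h\rfloor$ is odd, and $\chi(i)=-1$
otherwise. For each integer $e$,
\[
\sum_{k\in\mathbb Z}\boldsymbol\psi_{j,(2k+1)h+e}(i)=\chi(i-e)/h .
\]
The locations $(2k+1)h+e$ with $|e|\le h/4$ are distinct. Summing over them gives
\[
\sum_u\max\{a_j(u),0\}\ge\frac1h\sum_{i\in X}v(i),
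\qquad v(i)=\sum_{|e|\le h/4}\chi(i-e).
\]
Number the binary digits from zero, so that digit $j$ has value $h$. Since
$v(i-h)=-v(i)$,
\[
\sum_{i\in X}v(i)=
\sum_{\substack{0\le i<n\\ \text{digit }j\text{ of }i\text{ is }1}}
v(i)\,\big(\one_X(i)-\one_X(i-h)\big).
\]
The difference of indicators is one if the other $L-1$ digits contain equally
many zeros and ones, and it is zero otherwise.

Every $i$ in this sum has $v(i)>0$, because at least $h/4+1$ of its $h/2+1$ terms
equal one. If digits $j-1$ and $j-2$ of $i$ differ, then
$h/4\le i\bmod h<3h/4$, and $v(i)=h/2+1$. The number of such $i$ with difference
one is
\[
2\binom{L-3}{(L-3)/2}\ge\frac{n}{8\sqrt L}.
\]
Therefore $\E\max\{a_j(u),0\}\ge1/(32\sqrt L)$. Finally,
$\langle\f_u,\one_X\rangle=\sum_j\max\{a_j(u),0\}$, and there are $L-2\ge L/3$
values of $j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mtm} Y. Hel-Or, H. Hel-Or, E. David, Matching by tone mapping:
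photometric invariant template matching, IEEE Trans. Pattern Anal. Mach. Intell.
36 (2014) 317--330.

\bibitem{fk} A. Fazekas, Gy. Kov\'acs, Approximately optimal binning for the
piecewise constant approximation of the normalized unexplained variance (nUV)
dissimilarity measure, arXiv:2007.12463 (2020).

\bibitem{bellman} R. Bellman, On the approximation of curves by line segments
using dynamic programming, Commun. ACM 4 (1961) 284.

\bibitem{fisher} W. D. Fisher, On grouping for maximum homogeneity, J. Amer.
Statist. Assoc. 53 (1958) 789--798.

\bibitem{gronlund} A. Gr{\o}nlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen,
S. Schneider, M. Song, Fast exact k-means, k-medians and Bregman divergence
clustering in 1D, arXiv:1701.07204 (2017).

\bibitem{birge} L. Birg\'e, On the risk of histograms for estimating decreasing
densities, Ann. Statist. 15 (1987) 1013--1022.

\bibitem{kmodal} C. Daskalakis, I. Diakonikolas, R. A. Servedio, G. Valiant,
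P. Valiant, Testing $k$-modal distributions: optimal algorithms via reductions,
in: Proc. SODA, 2013.

\bibitem{dupin} N. Dupin, F. Nielsen, E.-G. Talbi, k-medoids and p-median
clustering are solvable in polynomial time for a 2d Pareto front,
arXiv:1806.02098 (2018).

\bibitem{gionis} A. Gionis, H. Mannila, Finding recurrent sources in sequences,
in: Proc. RECOMB, 2003.

\bibitem{mazya} V. Maz'ya, Sobolev Spaces, 2nd ed., Springer, 2011.

\bibitem{forest} Y. Y. Pilavc{\i}, P.-O. Amblard, S. Barthelm\'e, N. Tremblay,
Graph Tikhonov regularization and interpolation via random spanning forests,
IEEE Trans. Signal Inf. Process. Netw. 7 (2021) 359--374.

\bibitem{merging} J. Acharya, I. Diakonikolas, C. Hegde, J. Li, L. Schmidt, Fast
and near-optimal algorithms for approximating distributions by histograms, in:
Proc. PODS, 2015.

\bibitem{odonnell} R. O'Donnell, Analysis of Boolean Functions, Cambridge
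University Press, 2014.

\bibitem{cjrw} J. T. Campbell, R. L. Jones, K. Reinhold, M. Wierdl, Oscillation
and variation for the Hilbert transform, Duke Math. J. 105 (2000) 59--83.

\bibitem{lp} R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge
University Press, 2016.

\end{thebibliography}
\end{document}
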